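# Limits of Pixel-wise Scores: Tight Bounds for Symmetric Non-overlapping Segmentation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass segmentation is usually evaluated by mean Dice or mean Intersection over Union (IoU), neither of which is maximized by the argmax rule. RankSEG-RMA (Wang and Dai, 2025) computes one mask per class and then settles the overlaps with a pixel-wise score. We determine, up to absolute constants, the worst-case fraction of the Bayes mean Dice that such designs can reach. We assume $C$ classes, $d\ge C$ pixels, true probabilities, and conditionally independent labels. (i) If pixels claimed by exactly one class are kept, the best fraction is $\Theta(1/C)$, even with unlimited computation. (ii) For scores that treat classes symmetrically, treat pixels symmetrically, and pool over the image $r$ times, the best fraction is
$$\Theta\big(\min\{1,\ (r+1)\,C^{-1/(2r+2)}\}\big),$$
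uniformly in $r$ and $C$. RankSEG-RMA has $r=2$, whereas a constant fraction requires $\Theta(\log C/\log\log C)$ rounds. A randomized algorithm attains the bound in $\mathcal O((r+1)Cd)$ operations. Both results also hold for mean IoU. For few classes we give explicit additive gaps: almost 8 Dice points for every rule of type (i) with five classes, and 0.45 points for every two-round rule of type (ii) with seven classes.

## 1 Introduction

A segmentation system first estimates class probabilities at every pixel and then converts them into labels. Dice and IoU do not decompose over pixels, so this prediction step is an optimization problem even when the probabilities are exact.

For one foreground class with conditionally independent labels, the problem is well understood. Dai and Li (2023) show that the Bayes rule ranks the pixels and keeps an image-dependent number of them. Wang and Dai (2025) make this rule fast through a reciprocal moment approximation (RMA), whose error vanishes for large objects. Waegeman et al. (2014) study the worst-case regret caused by label dependence.

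With several classes, the masks compete for pixels. One direction is to optimize an approximate objective globally, as Nowozin (2014) does for IoU. RankSEG-RMA takes a cheaper route: it solves each class separately, keeps the uncontested pixels, and gives each contested pixel to the class with the largest *RMA-score*. The method improves on argmax in benchmarks, and its extension to dependent labels retains the same multiclass strategy (Wang and Dai, 2026). Wang and Dai (2025) name better overlap resolution as a direction for future work.

The design makes two commitments: (1) it never revisits an uncontested pixel, and (2) it labels pixels by a score obtained from a fixed number of passes over the image. We ask how much each commitment costs when everything else is chosen optimally. To our knowledge, neither cost has been quantified before.

**Contribution.** For true probabilities, conditionally independent labels and $d\ge C$, we prove the following worst-case results.

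- The best overlap resolution guarantees a fraction $\Theta(1/C)$ of the Bayes mean Dice (Theorem 3). The published RMA-score guarantees no positive fraction, already for $C=2$.
- The best symmetric score rule with $r$ pooling rounds guarantees a fraction $\Theta(\min\{1,(r+1)C^{-1/(2r+2)}\})$ (Theorem 5). The impossibility allows unlimited computation and unbounded features. The matching randomized algorithm takes linear time per round (Theorem 6).
- Neither family is consistent. Additive gaps occur with five classes for overlap resolutions, and with $2r+3$ classes for symmetric rules with $r\ge1$ rounds (Theorem 7).

## 2 Background

We condition on the image throughout. A *probability map* is a matrix $\mathbf p\in[0,1]^{C\times d}$ whose columns sum to one, where $d\ge C\ge2$. The labels $Y_1,\dots,Y_d$ are mutually independent with $\mathbb P(Y_j=c)=p_{c,j}$. We write $[d]=\{1,\dots,d\}$ and
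$$\mathcal G_c=\{j:Y_j=c\},\qquad q_c(\mathcal I)=\sum_{j\in\mathcal I}p_{c,j},\qquad \mu_c=q_c([d]),\qquad m_c=\max\{1,\mu_c\}.$$

### 2.1 Mean Dice and its reciprocal moment approximation

A prediction $\boldsymbol\delta\in[C]^d$ has masks $\mathcal I_c=\{j:\delta_j=c\}$ and value
$$\mathrm{mDice}(\boldsymbol\delta)=\frac1C\sum_{c=1}^C\pi_c(\mathcal I_c),\qquad \pi_c(\mathcal I)=\mathbb E\,\frac{2|\mathcal I\cap\mathcal G_c|}{|\mathcal I|+|\mathcal G_c|},\qquad \pi_c(\emptyset)=0.$$
For a randomized rule we also average over its randomness, which is independent of the labels. The Bayes value is $\mathrm{mDice}^*=\max_{\boldsymbol\delta}\mathrm{mDice}(\boldsymbol\delta)$. The *ratio* of a rule on a map is $\mathrm{mDice}/\mathrm{mDice}^*$. Since $\mathrm{Dice}/2\le\mathrm{IoU}\le\mathrm{Dice}$ for any two masks, every bound on a ratio transfers to mean IoU with the loss of a factor two.

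Each hard map below has a resolution parameter. As it grows, all classes are present with probability tending to one, so the negative results do not rely on the convention for absent classes.

**Theorem 1** (RMA bounds; Dai and Li, 2023; Wang and Dai, 2025, Theorem 2, slightly weakened). *If $\Gamma$ is a sum of independent Bernoulli variables and $\tau>1$, then*
$$(\mathbb E\Gamma+\tau)^{-1}\le\mathbb E(\Gamma+\tau)^{-1}\le(\mathbb E\Gamma+\tau-1)^{-1}.$$

By independence, $\pi_c(\mathcal I)=\sum_{j\in\mathcal I}2p_{c,j}\,\mathbb E(|\mathcal I|+1+|\mathcal G_c\setminus\{j\}|)^{-1}$. Theorem 1 bounds the $j$-th expectation above by $(|\mathcal I|+\mu_c-p_{c,j})^{-1}$. Hence, for nonempty $\mathcal I$,
$$\frac{2q_c(\mathcal I)}{|\mathcal I|+\mu_c+1}\ \le\ \pi_c(\mathcal I)\ \le\ \frac{2q_c(\mathcal I)}{\max\{|\mathcal I|,\ m_c,\ |\mathcal I|+\mu_c-1\}}.\tag{1}$$

### 2.2 RankDice-RMA and its overlap score

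For each class, RankDice-RMA chooses a mask $\mathcal I_c^+$ that maximizes the left side of (1). Denote the maximum by $2\theta_c$, and note that $\theta_c<1/2$. Every set satisfies $\sum_{j\in\mathcal I}(p_{c,j}-\theta_c)\le(\mu_c+1)\theta_c$, with equality for the maximizers. This gives the familiar threshold description (cf. Lipton et al., 2014):
$$\sum_j(p_{c,j}-\theta_c)_+=(\mu_c+1)\theta_c,\qquad\{j:p_{c,j}>\theta_c\}\subseteq\mathcal I_c^+\subseteq\{j:p_{c,j}\ge\theta_c\}.\tag{2}$$
Let $\mathcal E_c$ be the set of pixels that lie in $\mathcal I_c^+$ and in no other mask. These pixels receive label $c$. A pixel in several masks receives the class with the largest RMA-score
$$\Delta_{c,j}=\frac{2(q_c(\mathcal E_c)+p_{c,j})}{|\mathcal E_c|+\mu_c+2}-\frac{2q_c(\mathcal E_c)}{|\mathcal E_c|+\mu_c+1}.$$
The score measures the gain from one additional pixel, but it is applied to all contested pixels at once. This can lose almost everything.

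**Example.** Let $C=2$ and $n\ge3$. Take $n$ pixels with probabilities $(1,0)$ and $n^2$ pixels with probabilities $(1-1/n,\,1/n)$, so that $\mu_1=n^2$ and $\mu_2=n$. By (2), class 1 claims every pixel and class 2 claims the $n^2$ uncertain ones. On each of these,
$$\Delta_{1,j}<\frac{2(1-1/n)}{n^2+n+2}<\frac{2}{n^2+2n}=\Delta_{2,j}.$$
They all go to class 2, and (1) gives $\mathrm{mDice}\le2/n$. The argmax rule obtains at least $(1-1/n)/2$.

The example concerns the algorithm as published, and discarding classes whose largest probability is small would repair it. Theorems 5 and 7(ii) below cover such modifications too.

### 2.3 Related techniques

Our main construction borrows an idea from Kuhn et al. (2016); see also Coupette and Lenzen (2021). They hide a large matching among small clusters of geometrically increasing degree. For $k$-round distributed algorithms on $n$ nodes of maximum degree $\Delta$, they obtain approximation lower bounds $\Omega(n^{\Omega(1/k^2)}/k)$ and $\Omega(\Delta^{1/(k+1)}/k)$. Their clusters form a deep tree and shrink at every level. We use only two cluster sizes, which yields the exact exponent in $C$. The models are incomparable: theirs has node identifiers, while ours lets every class communicate with every pixel.

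The indistinguishability argument is the colour-refinement argument used for graph neural networks (Morris et al., 2019; Xu et al., 2019). Our algorithm draws on proportional allocation (Agrawal et al., 2018), on the $\log\Delta/\log\log\Delta$ round bound of Bar-Yehuda et al. (2017), and on the edge-replacement rule of Feigenbaum et al. (2005).

## 3 Limits of pixel-wise scores

### 3.1 Overlap resolution

We first retain only the decision to keep uncontested pixels.

**Definition 2.** An *overlap resolution* is any rule, possibly randomized, that gives label $c$ to every pixel of $\mathcal E_c$. It may label all other pixels by an arbitrary computation on the whole map.

**Theorem 3** (The best overlap resolution). *For every $C\ge7$ there is a map on which every overlap resolution has ratio at most $20/(C-2)$. Some overlap resolution has ratio at least $1/(3C)$ on every map.*

The guarantee $1/(3C)$ comes from serving a single class and ignoring the others. In the worst case, even exact global optimization over the overlaps improves on this by only a constant factor. The reason is that a class which loses its preferred pixels needs its second choices, and those may already be fixed for another class.

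### 3.2 Symmetric score rules

We now allow every pixel to be relabelled, and restrict only how the score gathers information.

**Definition 4.** A rule keeps a state $s_{c,j}$ in an arbitrary set, initially $s_{c,j}=p_{c,j}$. With $\{\!\{\cdot\}\!\}$ denoting a multiset, it uses two kinds of simultaneous update:
$$\text{class step: } s_{c,j}\leftarrow F\big(s_{c,j},\{\!\{s_{c,j'}:j'\in[d]\}\!\}\big),\qquad \text{pixel step: } s_{c,j}\leftarrow F\big(s_{c,j},\{\!\{s_{c',j}:c'\in[C]\}\!\}\big).$$
The function $F$ is arbitrary. It may depend on the step and on $(C,d)$, but not on the indices $c,j$.

A *symmetric $r$-round rule* performs one pixel step and then $r$ rounds, each consisting of a class step followed by a pixel step. Its final states $z_{c,j}$ form a probability vector at each pixel. It draws labels from any joint law with $\mathbb P(\delta_j=c)=z_{c,j}$. Random mixtures of such rules, with weights independent of $\mathbf p$, are also allowed.

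A class step can sort a probability map, take cumulative sums and select a threshold. Argmax uses zero rounds. RankDice-RMA uses two: the first finds the masks and overlaps, and the second computes and compares the scores. The Prob-scores and WProb-scores of Wang and Dai (2025) also use at most two rounds. Learned post-processors built from row and column pooling (Hartford et al., 2018) are covered at any width.

Breaking final ties by class index does not escape the negative results. After a uniformly random relabelling of the classes, such a rule satisfies Definition 4, so some relabelling of the hard map is equally hard for it.

Let $\rho_r(C)$ be the supremum, over symmetric $r$-round rules, of the infimum of the ratio over all maps with $C$ classes.

**Theorem 5** (The optimal trade-off). *For all $r\ge0$ and $C\ge2$,*
$$\frac{\alpha}{84}\le\rho_r(C)\le14\,\alpha,\qquad\text{where }\ \alpha=\min\big\{1,\ (2r+1)\,C^{-1/(2r+2)}\big\}.$$
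*Consequently, for fixed $\varepsilon\in(0,1/84]$, the least $r$ with $\rho_r(C)\ge\varepsilon$ is $(\tfrac12+o(1))\ln C/\ln\ln C$ as $C\to\infty$.*

In the hard map, most classes have their own set of pixels in a hidden matching. Each of these pixels is also shared with many classes that are already oversupplied. After $r$ rounds, the pixel still cannot tell its matched class from a large group of such competitors.

Table 1 compares the families. For large $C$, the best rule with no pooling at all has a better worst-case ratio than every overlap resolution.

*Table 1: Worst-case fraction of the Bayes mean Dice.*

| Rule or family | Ratio |
|---|---|
| RankDice-RMA as published, $C=2$ | $0$ |
| Best overlap resolution | $\Theta(C^{-1})$ |
| Best symmetric zero-round rule | $\Theta(C^{-1/2})$ |
| Best symmetric two-round rule | $\Theta(C^{-1/6})$ |
| Best symmetric $r$-round rule | $\Theta(\min\{1,(r+1)C^{-1/(2r+2)}\})$ |

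### 3.3 Alternating RMA

To attain the bound, we solve a weighted version of the threshold equation (2) alternately for classes and for pixels.

Call classes and pixels *nodes*. Class $c$ has capacity $m_c$, and every pixel has capacity one; we write $m_v$ for the capacity of node $v$. An entry $e=(c,j)$ is incident to $c$ and $j$ and has weight $w_e=p_e/m_c$. For a nonnegative matrix $x$, define
$$\ell_v(x)=\frac1{m_v}\sum_{e\ni v}x_e,\qquad W_v(x)=\frac1{m_v}\sum_{e\ni v}w_ex_e,\qquad W(x)=\sum_ew_ex_e.$$
We call $\ell_v(x)$ the *load* of $v$, and call $x$ *feasible* if all loads are at most one. If all pixel loads are at most one, *rounding* $x$ means drawing the labels independently with
$$\mathbb P(\delta_j=c)=x_{c,j}+(1-\ell_j(x))\,p_{c,j}.$$

**Algorithm 1: Alternating RMA**

**Input:** a map $\mathbf p$, a number of rounds $r\ge0$, and a cutoff $\lambda\in(0,1]$.
**Output:** a prediction $\boldsymbol\delta\in[C]^d$.

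1. Set $x_e^0=p_e\mathbf 1(p_e\ge\lambda)$, $u^0=0$, and $a_v^0=0$ for all nodes.
2. For $t=1,\dots,2r$, call the classes *active* if $t$ is odd and the pixels *active* if $t$ is even, and do the following.
   - For each $e=(c,j)$, set $\tilde x_e=x_e^{t-1}\,\mathbf 1(a_c^{t-1}+a_j^{t-1}\le w_e/2)$.
   - For each active $v$, let $g_v^t\ge0$ be the unique root $g$ of $\sum_{e\ni v}\tilde x_e(w_e-g)_+=m_vg$.
   - For each active $v$ and $e\ni v$, with $0/0=0$, set
$$f_e^t=\frac{m_v\,\tilde x_e\,\mathbf 1(w_e>g_v^t)}{m_v+\sum_{e'\ni v}\tilde x_{e'}\mathbf 1(w_{e'}>g_v^t)},\qquad x_e^t=\frac{\tilde x_e(w_e-g_v^t)_+}{g_v^t}.$$
   - For all nodes and entries, set
$$a_v^t=a_v^{t-1}+W_v(f^t),\qquad u_e^t=(1-\ell_c(f^t))(1-\ell_j(f^t))\,u_e^{t-1}+f_e^t.$$
3. Let $z=(2u^{2r-1}+f^{2r})/3$, or $z=0$ if $r=0$.
4. Choose $z$, $x^{2r}$ or $\mathbf p$ with probabilities $\frac{15}{21},\frac5{21},\frac1{21}$, and round the chosen matrix.

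Here $x^t$ is the current offer and $f^t$ is the accepted part of the previous offer. The matrix $u^t$ merges the accepted parts, and $a_v^t$ records the value accumulated at $v$.

**Theorem 6** (Guarantee for Alternating RMA). *Let $k=2r+1$. Algorithm 1 is a symmetric $r$-round rule and uses $\mathcal O((r+1)Cd)$ arithmetic operations. On every map,*
$$\mathrm{mDice}\ \ge\ \frac1{42}\min\Big\{\frac12,\ k\lambda^{1/k}\Big\}\,(\mathrm{mDice}^*-2\lambda).\tag{3}$$
*With $\lambda=k^{-1}C^{-k/(k+1)}$, its ratio is at least $\alpha/84$ on every map.*

The analysis follows one entry at a time. If its endpoints set large thresholds, they have already collected value. If they set small thresholds, the offer on the entry grows multiplicatively. The arithmetic–geometric mean inequality balances the two cases and produces the factor $k\lambda^{1/k}$.

By (3), maps with $\mathrm{mDice}^*\ge4\lambda$ admit a ratio independent of $C$. A vanishing ratio in Theorem 5 therefore requires maps whose Bayes value is small.

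## 4 Gaps with few classes

Theorems 3 and 5 concern growth in $C$. Both families also fail with few classes and moderate Bayes values.

**Theorem 7** (Additive gaps). *In each statement below, the maps are indexed by a resolution $R\to\infty$, and the $o(1)$ terms are uniform over rules.*

*(i) There are maps with five classes on which $\mathrm{mDice}^*\ge0.38-o(1)$, while every overlap resolution has $\mathrm{mDice}\le0.30+o(1)$.*

*(ii) For every $r\ge1$, there are maps with $2r+3$ classes and $\mathrm{mDice}^*>1/2$ on which every symmetric $r$-round rule satisfies*
$$\mathrm{mDice}^*-\mathrm{mDice}\ \ge\ \frac{r}{(16r^2-1)(2r+3)}-o(1).$$

For $r=2$, the second gap is $2/441$, or about 0.45 Dice points. For scale, Wang and Dai (2025, Table 1) report a gain of the same size over argmax for UPerNet on PASCAL VOC. In both constructions the RMA error tends to zero, so a more accurate reciprocal moment approximation cannot remove the gaps.

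## 5 Conclusion

Under conditional independence, keeping the uncontested pixels limits the worst-case ratio to $\Theta(1/C)$. Symmetric scores that may relabel every pixel do better, and their optimal ratio is determined up to constants for every number of pooling rounds.

Three limitations remain. First, Theorems 5 and 7(ii) do not cover scores that use pixel positions or class identities, and their hard maps contain exact ties. Some restriction is necessary: with access to both indices, one pixel step and one class step deliver the whole map to every entry. Second, the impossibility in Theorem 5 is nontrivial only for $C>(28r+14)^{2r+2}$, so Theorem 7 is the relevant statement at benchmark sizes. Third, Algorithm 1 is randomized, its constants are not optimized, and we have not evaluated it empirically.

## Appendix A: Two lemmas

In the proofs we use the totals $S=C\cdot\mathrm{mDice}$ and $S^*=C\cdot\mathrm{mDice}^*$. We write $S(x)$ for the total obtained by rounding $x$.

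**Lemma A.1** (Relaxation and rounding).

*(a) There is a feasible $y$ with $W(y)\ge S^*/2$.*

*(b) If all pixel loads of $x$ are at most one, then*
$$S(x)\ge\sum_c\frac{2\sum_jw_{c,j}x_{c,j}}{\ell_c(x)+4}.$$
*In particular, $S(x)\ge\frac25W(x)$ for feasible $x$.*

*(c) $S^*\ge S(\mathbf p)\ge d/(d+C)\ge1/2$.*

*Proof.* (a) Take Bayes masks $\mathcal I_c$. Set $y_{c,j}=\min\{1,m_c/|\mathcal I_c|\}$ for $j\in\mathcal I_c$, and zero otherwise. This matrix is feasible. By (1),
$$\sum_jw_{c,j}y_{c,j}=\frac{q_c(\mathcal I_c)}{\max\{m_c,|\mathcal I_c|\}}\ge\frac{\pi_c(\mathcal I_c)}2.$$

(b) Let $\bar x_{c,j}=\mathbb P(\delta_j=c)$. Condition on $\delta_j=Y_j=c$. Independence and Jensen's inequality give
$$\mathbb E\pi_c(\mathcal I_c)=\sum_j\mathbb E\,\frac{2\bar x_{c,j}p_{c,j}}{2+|\mathcal I_c\setminus\{j\}|+|\mathcal G_c\setminus\{j\}|}\ \ge\ \frac{2\sum_j\bar x_{c,j}p_{c,j}}{2+\sum_j\bar x_{c,j}+\mu_c}.\tag{4}$$
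Now use $x\le\bar x\le x+\mathbf p$ and $2+2\mu_c\le4m_c$.

(c) For $x=\mathbf p$ we have $\bar x=\mathbf p$. Inequality (4) and two applications of Cauchy–Schwarz yield
$$S(\mathbf p)\ge\sum_c\frac{\sum_jp_{c,j}^2}{1+\mu_c}\ge\frac1d\sum_c\frac{\mu_c^2}{1+\mu_c}\ge\frac{d}{d+C}.\qquad\square$$

**Lemma A.2** (Indistinguishability). *Let $\mathcal A_0,\dots,\mathcal A_r$ be successively finer partitions of the classes, where $\mathcal A_0$ has one cell. Let $\mathcal X_0,\dots,\mathcal X_r$ be successively finer partitions of the pixels. Assume:*

*(a) For $0\le t\le r$, pixels in the same cell of $\mathcal X_t$ have the same multiset of probabilities on each cell of $\mathcal A_t$.*

*(b) For $1\le t\le r$, classes in the same cell of $\mathcal A_t$ have the same multiset of probabilities on each cell of $\mathcal X_{t-1}$.*

*If $c,c'$ share a cell of $\mathcal A_r$ and $p_{c,j}=p_{c',j}$, then $\mathbb P(\delta_j=c)=\mathbb P(\delta_j=c')$ for every symmetric $r$-round rule.*

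*Proof.* It suffices to treat one component of a mixture. We show by induction that, after round $t$, the state $s_{c,j}$ is a function of $p_{c,j}$, the $\mathcal A_t$-cell of $c$, and the $\mathcal X_t$-cell of $j$. Round zero means the initial pixel step, and there the claim follows from (a).

In the class step of round $t$, the multiset of states in row $c$ is determined by the $\mathcal A_{t-1}$-cell of $c$ and its probability multisets on the cells of $\mathcal X_{t-1}$. By (b), it is determined by the $\mathcal A_t$-cell of $c$.

In the following pixel step, the multiset of states in column $j$ is determined by the $\mathcal X_{t-1}$-cell of $j$ and its probability multisets on the cells of $\mathcal A_t$. By (a), it is determined by the $\mathcal X_t$-cell of $j$. This completes the induction. $\square$

## Appendix B: Proof of Theorem 3

Split the first $C-1$ classes into two groups whose sizes $n_1,n_2$ differ by at most one. Then $n_i\ge3$ and $(C-2)/2\le n_i\le C/2$. Fix an integer $R\ge9$. For each group, take $2R$ pixels that are uniform over that group. Add a set $L$ of $CR$ pixels that are uniform over all classes.

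A class $c$ in group $i$ has $\mu_c=R+2R/n_i\le5R/3$. Evaluating the RMA objective on the $2R$ pixels of its group gives
$$\theta_c\ge\frac{4R/C}{11R/3+1}>\frac1C.$$
By (2), its mask avoids $L$. Class $C$ has $0<\theta_C<1/C$, so its mask is $L$. Every overlap resolution therefore gives all of $L$ to class $C$.

By (1), class $C$ obtains at most $2/C$, and every other class obtains at most $2q_c(\mathcal I_c)/R$. Group $i$ thus obtains at most $4/n_i$ in total, and $S\le18/(C-2)$. Since $d\ge9C$, Lemma A.1(c) gives $S^*\ge9/10$. This proves the first claim.

For the second claim, choose a class $c$ with the largest $\theta_c$ and give it exactly $\mathcal I_c^+$. Keep all other uncontested pixels, and give the remaining pixels to any other class. This is an overlap resolution, and $S\ge2\theta_c$. Since $\max\{1,s-1\}\ge(s+1)/3$, inequality (1) gives $\pi_{c'}(\mathcal I)\le6\theta_{c'}$ for all $c'$ and $\mathcal I$. Hence $S^*\le6C\theta_c$. $\square$

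## Appendix C: Proof of Theorem 5

The inequality $\rho_r(C)\ge\alpha/84$ follows from Theorem 6, which is proved in Appendix D. Here we construct the hard map. Let $k=2r+1$ and fix an integer $\beta\ge3$.

**The degrees.** For $1\le s<k$, let $n_s$ count the integers $h$ with $1\le h\le s-3$ and $s-h$ odd. Then $n_s\le r$. Define integers by $B_{-1}=B_0=1$, $b_1=\beta-1$, and
$$B_s=B_{s-2}+b_s\quad(1\le s\le k),\qquad b_{s+1}=(\beta+n_s)b_s-B_{s-1}\quad(1\le s<k).$$
Thus $B_1=\beta$ and
$$B_{s+1}=(\beta+n_s)b_s.\tag{5}$$
We claim that $b_s\ge\max\{B_{s-1},B_{s-2}\}\ge1$. This holds for $s=1$. If it holds for $s$, then
$$b_{s+1}\ge(\beta-1)b_s\ge2b_s\ge\max\{B_s,B_{s-1}\},$$
which proves the claim. Put $N=B_k$. The $b_s$ are increasing, and (5) gives $B_{s+1}\le(\beta+r)B_s$. Therefore
$$1\le b_s\le N,\qquad B_{k-1}\le N\le(\beta+r)^k.$$

**The graph.** Take $\beta N$ *root classes*, $\beta N$ *root pixels*, and groups $V_1,\dots,V_k$ of $N$ nodes each. The group $V_s$ consists of classes if $s$ is odd and of pixels if $s$ is even. Insert the following edges.

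1. Join the root classes to the root pixels by a perfect matching.
2. Join each $V_s$ to the roots on the opposite side, so that each such root has $b_s$ neighbours in $V_s$, and each node of $V_s$ has $\beta b_s$ root neighbours.
3. Whenever $s-h\ge3$ is odd, join $V_h$ and $V_s$ by a $b_s$-regular bipartite graph.

Since $b_s\le N$, circulant graphs realize item 3. They also realize item 2 after the roots are split into $\beta$ blocks of size $N$. Root pixels have degree $B_k=N$, and root classes have degree $B_{k-1}$. The graph has two further properties.

- **(P1)** If $h-s\ge3$ is odd, a node of $V_s$ has $b_h$ neighbours in $V_h$, as does a root on its side.
- **(P2)** If $s<k$, a node of $V_s$ has the same total degree as a root on its side.

Property (P1) holds by construction. For (P2), the node has $(\beta+n_s)b_s$ neighbours outside the groups $V_h$ with $h\ge s+3$. The root has $B_{s+1}$ such neighbours. These numbers agree by (5), and the remaining counts agree by (P1). In particular, every pixel has degree $N$.

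**The map.** Suppose $C\ge(\beta+r+1)N$, which is the number of classes in the graph. Add *spare* classes to reach $C$ classes. On each graph pixel, set $p_{c,j}=1/N$ for its neighbours and zero otherwise. Add $C$ pixels that are uniform over all classes. Finally, replace every pixel by $R\ge1$ copies. Every class has $\mu_c\ge R$, and every root class has $\mu_c\le2R$.

**The Bayes value.** Give each root class the $R$ copies of its matched pixel, and give all other pixels to a class in $V_1$. By (1),
$$S^*\ge\beta N\cdot\frac{2R/N}{3R+1}\ge\frac\beta2.\tag{6}$$

**What $r$ rounds can distinguish.** For $0\le t\le r$, let the main cell of $\mathcal X_t$ contain the root pixels and all pixel groups $V_s$ with $s\le k-1-2t$. Each remaining pixel group is a cell, and the uniform pixels form one more cell.

For $1\le t\le r$, let the main cell of $\mathcal A_t$ contain the root classes and all class groups $V_s$ with $s\le k-2t$. Each remaining class group is a cell, and the spare classes, if any, form one more cell.

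Nodes in one group have equally many neighbours in every other group. The hypotheses of Lemma A.2 therefore need checking only for two nodes of a main cell.

- Hypothesis (a) holds for $t=0$ because all graph pixels have degree $N$.
- For $t\ge1$, a class group outside the main cell of $\mathcal A_t$ has index at least $k-2t+2$. This exceeds every index in the main cell of $\mathcal X_t$ by at least three. By (P1), the pixels of that cell have equal degrees into each such group. By (P2), they then have equal degrees into the main class cell. This proves (a).
- A pixel group outside the main cell of $\mathcal X_{t-1}$ has index at least $k-2t+3$. This exceeds every index in the main cell of $\mathcal A_t$ by at least three. Properties (P1) and (P2) prove (b) in the same way, since all classes agree on the uniform pixels.

The main cell of $\mathcal A_r$ contains the root classes and $V_1$. A root pixel has exactly $\beta$ neighbours there: its matched class and $\beta-1$ classes of $V_1$. By Lemma A.2, it receives its matched class with probability at most $1/\beta$.

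**The value of the rule.** All probabilities are at most $1/N$. By (1), the $(r+1)N$ classes in $V_1,V_3,\dots,V_k$ obtain at most $2r+2$ in total.

Each root or spare class obtains at most $2q_c(\mathcal I_c)/R$. Consider the expected sum of $q_c(\mathcal I_c)$ over these classes. The uniform pixels contribute at most $R$. The $rNR$ non-root graph pixels contribute at most $rR$. The root pixels contribute at most $\beta NR\cdot\frac1\beta\cdot\frac1N=R$. Hence
$$S\le(2r+2)+2(r+2)=4r+6.$$
Together with (6), this bounds the ratio by $(8r+12)/\beta\le12k/\beta$.

**Choosing $\beta$.** Let $\kappa=C^{1/(k+1)}$, so that $\alpha=\min\{1,k/\kappa\}$. If $\kappa\le14k$, then $\rho_r(C)\le1\le14\alpha$. Otherwise take
$$\beta=\lfloor\kappa\rfloor-r-1\ge\kappa-2k\ge6\kappa/7\ge3.$$
Then $(\beta+r+1)N\le\kappa^{k+1}=C$, so the construction applies and gives $\rho_r(C)\le14k/\kappa=14\alpha$.

Finally, fix $\varepsilon\in(0,1/84]$. The condition $k^{k+1}\ge C$ is sufficient for $\rho_r(C)\ge\varepsilon$, and $(14k/\varepsilon)^{k+1}\ge C$ is necessary. For each condition, the least solution is $k=(1+o(1))\ln C/\ln\ln C$. $\square$

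## Appendix D: Proof of Theorem 6

**Rounds and running time.** Iteration $t$ is a class step for odd $t$ and a pixel step for even $t$. Iteration 1 also computes $m_c$ and the weights. Each entry stores the quantities computed at both of its endpoints.

At the start of iteration $t>1$, each active node computes $W_v(f^{t-1})$ and $\ell_v(f^{t-1})$. The nodes on the other side computed theirs in iteration $t-1$. Each entry therefore knows $a_c^{t-1}$, $a_j^{t-1}$ and $u_e^{t-1}$. The active nodes can then compute $g_v^t$, $f^t$, $x^t$, $W_v(f^t)$ and $\ell_v(f^t)$ within the same step. The last pixel step has $u^{2r-1}$, $f^{2r}$ and $x^{2r}$, and computes the rounding probabilities. The values $a^{2r}$ and $u^{2r}$ are not needed for the output. Thus the algorithm is a mixture of three symmetric $r$-round rules.

The function $g\mapsto\sum_{e\ni v}\tilde x_e(w_e-g)_+-m_vg$ is continuous, strictly decreasing, and nonnegative at zero. Its sign at the median of the undecided weights places half of them on one side of the root. Those entries are either dropped or absorbed into two running sums. With linear-time median selection, the root is found in linear time. Each iteration therefore costs $\mathcal O(Cd)$.

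**Feasibility.** For a node $v$ that is active in iteration $t$, the equation for $g_v^t$ gives
$$\ell_v(x^t)\le1,\qquad \ell_v(f^t)\le1,\qquad W_v(f^t)=g_v^t.\tag{7}$$
The matrix $x^{t-1}$ has loads at most one on the inactive side, by (7) or, for $t=1$, by $x^0\le\mathbf p$. Since $f^t\le x^{t-1}$, the matrix $f^t$ is feasible. Moreover,
$$\ell_v(u^t)\le(1-\ell_v(f^t))\,\ell_v(u^{t-1})+\ell_v(f^t).$$
By induction every $u^t$ is feasible, and so is $z$. The matrix $x^{2r}$ has pixel loads at most one, so it can also be rounded.

**Merging loses at most a factor two.** We have $u^{t-1}\le\sum_{s<t}f^s$, and hence $W_v(u^{t-1})\le a_v^{t-1}$. Using $(1-\ell)(1-\ell')\ge1-\ell-\ell'$,
$$W(u^t)-W(u^{t-1})\ \ge\ W(f^t)-\sum_vm_v\ell_v(f^t)\,a_v^{t-1}\ =\ \sum_{e=(c,j)}f_e^t\,(w_e-a_c^{t-1}-a_j^{t-1}).$$
Whenever $f_e^t>0$, the last factor is at least $w_e/2$, by the definition of $\tilde x$. So the increment is at least $W(f^t)/2$. Summing over $t\le2r-1$ and adding $W(f^{2r})$ gives
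$$\sum_{t=1}^{2r}W(f^t)\le3W(z).\tag{8}$$
For $r=0$, both sides of (8) are zero.

**An inequality for each entry.** Write $a_v=a_v^{2r}$, $x=x^{2r}$ and $\phi=\min\{1/2,k\lambda^{1/k}\}$. We claim that every $e=(c,j)$ with $p_e\ge\lambda$ satisfies
$$a_c+a_j+\frac{2\lambda x_e}{m_c}\ge\phi\,w_e.\tag{9}$$
This is immediate if $a_c+a_j>w_e/2$. Otherwise $\tilde x_e=x_e^{t-1}$ in every iteration, because $a_v^t$ is nondecreasing in $t$.

Let $\gamma_t=g_v^t/w_e$, where $v$ is the endpoint of $e$ that is active in iteration $t$. By (7),
$$\sum_t\gamma_t\le\frac{a_c+a_j}{w_e}\le\frac12.$$
If $x_e^{t-1}>0$, then $g_v^t>0$ and $x_e^t=x_e^{t-1}(1-\gamma_t)/\gamma_t>0$. Starting from $x_e^0=p_e$ and using $\prod_t(1-\gamma_t)\ge1-\sum_t\gamma_t\ge1/2$, we obtain
$$\gamma_1\cdots\gamma_{2r}\cdot\frac{2\lambda x_e}{p_e}\ge\lambda.$$
The arithmetic–geometric mean inequality for these $k$ factors gives $\sum_t\gamma_t+2\lambda x_e/p_e\ge k\lambda^{1/k}$. Multiplying by $w_e$ proves (9).

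**Comparison with the Bayes rule.** Take $y$ from Lemma A.1(a). Entries with $p_e<\lambda$ contribute at most $\lambda\sum_c\ell_c(y)\le\lambda C$ to $W(y)$. Multiply (9) by $y_e$ and sum over the other entries. Since $y$ is feasible and $x_e,y_e\le1$,
$$\phi\Big(\frac{S^*}2-\lambda C\Big)\le\sum_vm_va_v+2\lambda\sum_c\min\{1,\ell_c(x)\}.$$
By (8) and Lemma A.1(b), the first term satisfies
$$\sum_vm_va_v=2\sum_tW(f^t)\le6W(z)\le15\,S(z).$$
The matrix $x$ is supported on entries with $p_e\ge\lambda$, so Lemma A.1(b) also gives
$$S(x)\ge\sum_c\frac{2\lambda\,\ell_c(x)}{\ell_c(x)+4}\ge\frac{2\lambda}5\sum_c\min\{1,\ell_c(x)\}.$$
Combining the three displays,
$$\phi\,(S^*-2\lambda C)\le30\,S(z)+10\,S(x).\tag{10}$$
The algorithm has total $S=(15S(z)+5S(x)+S(\mathbf p))/21$, so (10) proves (3).

For the stated choice of $\lambda$, put $\kappa=C^{1/(k+1)}$. Then $\lambda C=\kappa/k\le1/\alpha$. Also $k\lambda^{1/k}=k^{1-1/k}/\kappa\ge k/(2\kappa)$, so $\phi\ge\alpha/2$. By (10) and Lemma A.1(c),
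$$\alpha S^*\le60\,S(z)+20\,S(x)+2\le60\,S(z)+20\,S(x)+4\,S(\mathbf p)=84\,S.\qquad\square$$

## Appendix E: Proof of Theorem 7

**(i)** Take a set $H$ of $4R$ pixels that are uniform over classes $1,\dots,4$. For each $c\le4$, take a set $L_c$ of $16R$ pixels with probability $1/8$ for class $c$ and $7/8$ for class 5. Add $R^2$ pixels that certainly belong to class 5.

For $c\le4$ and $R\ge2$, we have $\mu_c=3R$ and $\theta_c\ge R/(7R+1)>1/8$. Since $\theta_5<1/2$, relation (2) shows that each $L_c$ is claimed by class 5 alone. Suppose an overlap resolution gives $x_cR$ pixels of $H$ to class $c$, where $\sum_{c\le4}x_c\le4$. By (1) and concavity,
$$S\le1+\sum_{c=1}^4\frac{x_c}{2(x_c+3)}+o(1)\le\frac32+o(1).$$
Instead, give each class $c\le4$ the set $L_c$ and $R$ pixels of $H$, and give class 5 its certain pixels. By (1), the total is at least $4\cdot\frac9{40}+1-o(1)=1.9-o(1)$. Dividing by five proves (i).

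**(ii)** Use classes $0,1,\dots,2r$ and two *leaf* classes. Say that two classes *share* a pixel if each has probability $1/2$ there. The pixels are as follows.

- For $0\le i<2r$, classes $i$ and $i+1$ share a block $H_i$ of $2R$ pixels.
- Class $2r$ shares $R$ pixels with each leaf.
- A further $R^2$ pixels certainly belong to class 0.

Measure sizes in units of $2R$ pixels. Classes $1,\dots,2r$ have expected volume $1$, and the leaves have expected volume $1/4$. By (1), such a class with expected volume $\nu$ that receives $x$ units of its shared pixels has Dice at most $x/(x+\nu)+o(1)$. Equality holds up to $o(1)$ if it receives no other pixels.

Give $H_{i-1}$ to class $i$, give each leaf its shared pixels, and give class 0 its certain pixels. This shows that
$$S^*\ge1+r+\frac43-o(1),\tag{11}$$
so $\mathrm{mDice}^*>1/2$ for large $R$.

Next we apply Lemma A.2. For $t\ge1$, let the main cell of $\mathcal A_t$ be $\{t,\dots,2r+1-t\}$, with all other classes as singletons. The main cell of $\mathcal A_0$ contains all classes. Let the main cell of $\mathcal X_t$ consist of the pixels shared by two classes in the main cell of $\mathcal A_t$, with all other pixels as singletons.

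Hypothesis (a) is immediate. Hypothesis (b) holds because each class in the main cell of $\mathcal A_t$ has probability $1/2$ on exactly $4R$ pixels, all in the main cell of $\mathcal X_{t-1}$, and probability zero elsewhere. Hence classes $r$ and $r+1$ each receive at most half of $H_r$ in expectation.

Let $s\in[0,1]$ be the expected total amount of their shared pixels that the leaves receive. In expectation, classes $1,\dots,r$ receive at most $r+\frac12$ units of their shared pixels, and classes $r+1,\dots,2r$ receive at most $r+\frac12-s$ units. With $\psi(x)=x/(x+1)$, Jensen's inequality gives
$$S\le1+r\,\psi\Big(\frac{r+1/2}{r}\Big)+r\,\psi\Big(\frac{r+1/2-s}{r}\Big)+\frac{4s}{2s+1}+o(1).$$
The derivative of $4s/(2s+1)$ is at least $4/9$ on $[0,1]$, while $\psi'(x)\le4/9$ for $x\ge1/2$. The bound is therefore largest at $s=1$. Subtracting it from (11),
$$S^*-S\ \ge\ r\Big(1-\frac{2r+1}{4r+1}-\frac{2r-1}{4r-1}\Big)-o(1)=\frac r{16r^2-1}-o(1).$$
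Dividing by $C=2r+3$ proves (ii). $\square$
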